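# A Sharp Threshold for Beating 1 − 1/e in k-Median Clustering of Probabilistic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Han gave a $(1-1/e)$-approximation for the $k$-median problem in undirected uncertain graphs. We show that the percolation threshold decides whether this ratio can be improved. Fix $d\ge3$ and a rational $p\in(0,1)$, and consider graphs of maximum degree at most $d$ whose edges exist independently with probability $p$. If $p>1/(d-1)$, approximation within $1-1/e+\epsilon$ is NP-hard for every $\epsilon>0$. If $p\le1/(d-1)$, a randomized polynomial-time algorithm achieves the ratio $0.633>1-1/e$, regardless of $d$ and $p$.

## 1 Introduction

An uncertain graph describes a network whose links are known only with some probability. Ceccarello et al. [1] proposed to cluster such a graph by connection probabilities. Their $k$-median problem asks for $k$ centers and an assignment of nodes to centers that maximize the average probability that a node is connected to its center.

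Han [7] proved this problem NP-hard and showed that the greedy algorithm has ratio $1-1/e\approx0.63212$. The subsequent paper of Han et al. [8] has the same ratio, and we know of no better published one. The analysis uses only submodularity, so it leaves open whether the structure of connection probabilities can help.

Related problems suggest that it might. For influence maximization under independent cascades, Khanna and Lucier [9] showed that the greedy algorithm beats $1-1/e$ by a constant on every undirected graph. Under linear thresholds it does not [10]. These objectives credit a node for reaching any seed, whereas $k$-median credits only its best fixed center. Chen and Mossel [2] found a computational phase transition for influence maximization in Ising models, with a constant budget and additive error. Their transition occurs at the tree uniqueness threshold, as do the transitions known for approximate counting [11, 12].

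We find a transition in the approximation ratio of $k$-median, with $k$ part of the input. It is governed by the *load*

$$\rho(G)=\max_{x\in V}\ \sum_{y:\,xy\in E}\frac{p(xy)}{1+p(xy)}.$$

If the maximum degree is $d$ and all edges have probability $p$, then $\rho(G)\le1$ exactly when $p\le1/(d-1)$. This is the percolation threshold of the $d$-regular tree. The load is also at most $1$ whenever every node has expected degree at most $1$.

**Contributions.** Our results are as follows.

(1) Above the threshold:

For every fixed $d\ge3$ and rational $p\in(1/(d-1),1)$, it is NP-hard to beat $1-1/e$ by any constant on graphs of maximum degree at most $d$ with all edge probabilities equal to $p$ (Theorem 1). In particular, for every $\epsilon>0$, Han's ratio is optimal on graphs of load at most $1+\epsilon$, unless P = NP.

(2) At and below the threshold:

We give a randomized polynomial-time $0.633$-approximation for all graphs of load at most $1$, with arbitrary degrees and edge probabilities (Theorem 8). On this class it is NP-hard to beat $1-\frac{\ln2}{3}<0.77$ by any constant (Theorem 2).

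The advantage over $1-1/e$ is small, and we do not determine its best value. However, it does not vanish as $p$ rises to $1/(d-1)$, although expected component sizes become unbounded there. The reason is a maximum principle: at load at most $1$, every set of nodes contains a best center for itself.

## 2 Preliminaries

### 2.1 Problem Definitions

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes. Each edge $xy$ is present independently with a rational probability $p(xy)\in(0,1]$. Let $\tau(u,v)$ be the probability that $u$ and $v$ are connected, so $\tau(v,v)=1$.

For any matrix $t\in[0,1]^{V\times V}$ and $1\le k\le n$, define

$$t(u,B)=\sum_{v\in B}t(u,v),\qquad F_t(C)=\sum_{v\in V}\max_{c\in C}t(c,v),\qquad \mathrm{OPT}_t=\max_{|C|=k}F_t(C).$$

We omit the subscript when $t=\tau$.

A $k$-clustering consists of $k$ centers and an assignment $v\mapsto c(v)$ of nodes to centers, with each center assigned to itself. Its *value* is $\sum_v\tau(c(v),v)$, which is $n$ times the objective in [7]. The $k$-median problem asks for a clustering of maximum value. The best value with centers $C$ is $F(C)$, so the optimum is $\mathrm{OPT}\ge k$.

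The *weight* of a path is the product of its edge probabilities. By the union bound, $\tau(u,v)$ is at most the total weight of the simple paths from $u$ to $v$.

### 2.2 Maximum Coverage

Our lower bounds use the following theorem.

**Fact (Feige [5, Section 5]).** *For every $\epsilon>0$, given $k$ and sets $S_1,\dots,S_m\subseteq[N]$, each of size $N/k$, it is NP-hard to distinguish two cases:*

- *(yes) some $k$ of the sets cover $[N]$;*
- *(no) any $k$ of the sets cover at most $(1-1/e+\epsilon)N$ elements.*

We may assume $k\le m$. Replacing every element by the same number of copies preserves both cases, so we may take $N$ larger than any fixed polynomial in $m$.

Our hardness theorems exclude deterministic polynomial-time algorithms unless P = NP, and randomized ones unless NP ⊆ BPP.

## 3 Solving the $k$-median problem

### 3.1 Hardness of the $k$-Median Problem

**Theorem 1.** *Fix an integer $d\ge3$ and a rational $p\in(1/(d-1),1)$. For every $\epsilon>0$, it is NP-hard to approximate the $k$-median problem within $1-1/e+\epsilon$ on graphs of maximum degree at most $d$ in which every edge has probability $p$.*

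The reduction represents each set by a tree. Any node of that tree may become a center, and a node below the root could serve a few elements much better than the root does. To prevent this, we attach every element of the set to each of many subtrees. A node that favors one subtree then still treats all the elements almost equally.

*Proof.* Fix a rational $\epsilon\in(0,1)$, and put

$$b=d-1,\qquad g=bp>1,\qquad A=\frac{g}{(1-p)(g-1)}.$$

For any node $z$ of a complete $b$-ary tree of depth $D$,

$$\sum_y p^{\mathrm{dist}(z,y)}\le Ag^D.\tag{1}$$

Indeed, the nodes $y$ whose lowest common ancestor with $z$ is $i$ steps above $z$ contribute at most $p^i\sum_{j\le D}g^j$.

*Parameters.* Take a coverage instance. Let $a$ be the least integer with $g^a\ge Abk/\epsilon$, and set

$$J=b^a,\qquad r=a+\lceil\log_b m\rceil,\qquad Z=\frac{kA}{p\epsilon},\qquad \Lambda=\frac{AbZ}{p^{r+1}}.$$

The numbers $b^r$, $Z$ and $\Lambda$ are polynomially bounded in $m$. Copy the elements so that $h=\lceil\log_bN\rceil$ satisfies $g^h\ge2\Lambda^3b^r/\epsilon$. Note that $N\le b^h<bN$.

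*Construction.* All trees below are complete $b$-ary trees.

- For each set $S_i$, create a *selector* tree of depth $a+h$. Call its nodes at depth $a$ the hubs $o_1,\dots,o_J$. Below each hub, label $N$ of the leaves by the elements.
- For each element $j$, create a *collector* tree of depth $r$ with root $w_j$. Label $mJ$ of its leaves by the pairs $(i,s)\in[m]\times[J]$.
- For all $i$, $j\in S_i$ and $s\in[J]$, add a path of $L$ edges, called a *link*. It joins leaf $j$ below hub $o_s$ of selector $i$ to leaf $(i,s)$ of collector $j$.
- Call the graph built so far the *core*. Join each $w_j$ by an edge to the root of its own *weight tree* of depth $H$.

Every degree is at most $b+1=d$. It remains to choose $L$ and $H$.

For $z$ in a selector, let $u(z)=\sum_sp^{\mathrm{dist}(z,o_s)}$, and let $u^*$ be the maximum of $u$. The root shows that $u^*\ge g^a$. The maximum is attained at depth at most $a$, because moving down from a hub decreases $u$. Put

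$$\pi=p^L,\qquad q=u^*p^{h+r}\pi,$$

and let $L$ be the largest integer with $Nq\ge Z$. Since $Nu^*p^{h+r}\ge g^hp^r/b\ge Z/p$, we have $L\ge1$. Maximality gives $Nq<Z/p$. Using $g^{a+h}\pi\le bNq/p^r$, we obtain

$$Ag^{a+h}\pi\le\Lambda,\qquad b^r\pi\le\frac{b^r\Lambda}{g^h}\le\frac{\epsilon}{2\Lambda^2}.\tag{2}$$

Let $W=p\sum_{i=0}^Hg^i$ be the total connection probability from $w_j$ to its weight tree. Choose the least $H$ for which $W$ is at least the number of core nodes. Since $g>1$ is fixed, the graph has polynomial size.

*Completeness.* Suppose that $k$ sets cover $[N]$. In each corresponding selector, choose a center $z$ with $u(z)=u^*$.

For an element $j$ of that set, there are $J$ paths from $z$ to $w_j$ that use exactly one link. Their total weight is $q$. They use distinct links, so given that one is present, any other is present with probability at most $\pi$. The Bonferroni inequality and (2) give

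$$\tau(z,w_j)\ge(1-J\pi)q\ge(1-\epsilon)q.$$

Hence $\mathrm{OPT}\ge(1-\epsilon)NqW$.

*Soundness.* We claim that every core node $z$ has an index $i(z)$ and a nonnegative vector $\eta_z$ such that

$$\tau(z,w_j)\le q\,\mathbf 1[j\in S_{i(z)}]+\eta_z(j)\quad\text{for all }j,\qquad \sum_j\eta_z(j)\le\frac{\epsilon Nq}{k}+3.\tag{3}$$

Simple paths between core nodes stay in the core. From any node of a selector, the paths that go to a leaf and cross its link have total weight at most $\Lambda$, by (1) and (2). From any node of a collector, the corresponding total is at most $b^r\pi$. Put $\zeta=\Lambda b^r\pi$, so that $\zeta\le\epsilon/(2\Lambda)\le1/2$. There are three cases.

- *The node $z$ is in selector $i$.* Take $i(z)=i$. Paths to collector roots that use at least three links have total weight at most $\Lambda\sum_{\nu\ge1}\zeta^\nu\le1$.

  Now consider paths with one link. The node $z$ lies strictly below at most one hub. By (1), the paths whose link starts below that hub have total weight at most
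  $$Ag^h\pi p^r=Ab^hq/u^*\le\epsilon Nq/k.$$
  The remaining paths with one link contribute at most $u(z)p^{h+r}\pi\le q$ for each $j\in S_i$, and nothing for other $j$.

- *The node $z$ is in a collector.* All paths from $z$ to collector roots have total weight at most $\sum_{\nu\ge0}\zeta^\nu\le2$. Choose $i(z)$ arbitrarily.

- *The node $z$ is inside a link with ends $y,y'$.* Then $\tau(z,w_j)\le\tau(y,w_j)+\tau(y',w_j)$, and we add the two previous bounds.

This proves (3).

Let $C$ be any set of $k$ centers. The core nodes contribute at most $W$ to $F(C)$. A center in weight tree $j$ contributes at most $Ag^H\le AW/p$ on that tree, and on the other weight trees it does no better than $w_j$. For such a center $z$, put $i(z)=i(w_j)$.

Let $f$ be the fraction of elements covered by the sets $S_{i(z)}$, $z\in C$. By (3) and $Nq\ge Z$,

$$F(C)\le W\left(1+\frac{kA}{p}+fNq+\epsilon Nq+3k\right)\le(f+6\epsilon)NqW.$$

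In the no case, therefore, $\mathrm{OPT}\le(1-1/e+7\epsilon)NqW$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

Graphs of load at most $1$ still admit no approximation scheme, unless P = NP. The next theorem is proved in Appendix B.1.

**Theorem 2.** *For every $\epsilon>0$, it is NP-hard to approximate the $k$-median problem within $1-\frac{\ln2}{3}+\epsilon$ on graphs with $\rho(G)\le1$.*

### 3.2 $k$-Median Algorithms with an Oracle

#### 3.2.1 A Maximum Principle

In the reduction above, a selector serves its elements far better than any node of their weight trees does. At load at most $1$, this cannot happen.

**Lemma 3.** *If $\rho(G)\le1$, then for every $c\in V$ and every nonempty $B\subseteq V$,*

$$\tau(c,B)\le\max_{z\in B}\tau(z,B).$$

The threshold is exact. Take a star with $d$ edges of probability $p<1$, and let $B$ be its leaves. The middle node gives $dp$ and a leaf gives $1+(d-1)p^2$. The former is larger exactly when $p>1/(d-1)$.

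*Proof.* Multiply all edge probabilities by a factor tending to $1$ from below. By continuity, we may assume that they are all less than $1$ and that $\rho(G)<1$.

Fix distinct nodes $x,v$. Let $y_i$ be the neighbors of $x$, and write $p_i=p(xy_i)$. We show that

$$\tau(x,v)\le\sum_i\frac{p_i}{1-p_i^2}\bigl(\tau(y_i,v)-p_i\tau(x,v)\bigr).\tag{4}$$

This is a one-step inequality of the Hammersley–Simon–Lieb type [6], with a correction for backtracking.

Condition on all edges not incident to $x$. Let $I$ index the neighbors that these edges connect to $v$, including $v$ itself if it is a neighbor. Let $Y$ count the present edges $xy_i$ with $i\in I$. The conditional probability that $x$ is connected to $v$ is $u=\Pr[Y\ge1]$.

If $i\notin I$, then $y_i$ is connected to $v$ with conditional probability at least $p_iu$. Its term in the conditional version of (4) is therefore nonnegative.

If $i\in I$, write $u=p_i+(1-p_i)u_i$, where $u_i$ is the probability that another edge counted by $Y$ is present. The term is

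$$\frac{p_i(1-p_iu)}{1-p_i^2}=p_i-\frac{p_i}{1+p_i}\,p_iu_i\ge p_i-\frac12p_iu_i.$$

These terms sum to at least $\mathbb E[Y]-\frac12\mathbb E\bigl[Y\,\mathbf 1[Y\ge2]\bigr]\ge\Pr[Y\ge1]$. Averaging over the conditioning proves (4).

Suppose that $\tau(\cdot,B)$ attains its maximum $M\ge1$ at a node $x\notin B$. Summing (4) over $v\in B$ gives

$$M\le M\sum_i\frac{p_i}{1+p_i}<M,$$

a contradiction. ∎

#### 3.2.2 The Algorithm

To cover the sampling setting as well, we work with an approximate maximum principle. Put $\xi=10^{-4}$. Let $t\in[0,1]^{V\times V}$ be a rational matrix with unit diagonal such that

$$t(c,B)\le\max_{z\in B}t(z,B)+\xi\qquad\text{for all }c\in V\text{ and nonempty }B\subseteq V.\tag{5}$$

Give $\Omega=V\times(0,1]$ the product of counting measure and Lebesgue measure. Integrals are over $\Omega$ unless indicated otherwise. Define

$$R_z=\{(v,h)\in\Omega:h\le t(z,v)\}.$$

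Then $F_t(C)$ is the measure of $\bigcup_{z\in C}R_z$.

A *fractional solution* is a vector $x\ge0$ with $\sum_zx_z=k$. It determines

$$\ell=\sum_zx_z\mathbf 1_{R_z},\qquad P(x)=\int(1-e^{-\ell}),\qquad \mu(z)=\int_{R_z}e^{-\ell}.$$

The function $P$ is the Poisson relaxation of Dughmi, Roughgarden and Yan [4], and $\mu(z)=\partial P/\partial x_z$. We use a nearly stationary point of $P$, constructed in Appendix B.2.

**Lemma 4.** *One can compute in polynomial time a rational fractional solution $x$ and a rational $\lambda$ such that*

$$\mu(z)\le\lambda\ \text{ for all }z,\qquad k\lambda\le\int\ell e^{-\ell}+\xi.\tag{6}$$

Independent rounding of $x$ wastes centers when it picks two nodes with similar regions. We avoid this by placing such nodes in a common group. Rounding within groups is familiar from facility location [3]; here the maximum principle is what supplies the groups.

Define

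$$\alpha(\ell)=\begin{cases}\min\{e^{-1},e^{-\ell}\},&\ell\le2,\\0,&\ell>2,\end{cases}\qquad\qquad o(c,z)=\int_{R_c\cap R_z}\alpha(\ell).$$

Choose a relation "$z$ *represents* $c$" that holds whenever $o(c,z)\ge0.405\lambda$ and fails whenever $o(c,z)<0.4\lambda$. It can be computed in polynomial time, because each integral is a finite sum and $\lambda\ge e^{-k}$.

**Algorithm 1: GroupKM$(t,k)$**

1. Compute $x$ and $\lambda$ by Lemma 4, and set $y\leftarrow x$.
2. While there is a node $z$ such that the nodes it represents have total $y$-mass at least $1/10$, remove exactly $1/10$ of that mass from $y$. The removed mass is a *group* with representative $z$.
3. Arrange the groups, followed by the remaining mass $y$, along $[0,k]$. Cut at the integers to obtain $k$ *slots* of mass $1$.
4. Independently in each slot, pick one node with probability equal to its mass in that slot. Derandomize by conditional expectations with respect to $F_t$.
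5. Add arbitrary nodes if necessary to obtain a set $C$ of $k$ centers. Assign each center to itself and every other node $v$ to a center maximizing $t(c,v)$.

Step 2 has at most $10k$ iterations. The conditional expectations in Step 4 are explicit rational sums. Hence the algorithm runs in polynomial time.

#### 3.2.3 Analysis

Let $K$ be the total mass of the groups. We first show that groups improve the rounding.

**Lemma 5.** $F_t(C)\ge P(x)+0.007\lambda K$.

*Proof.* Let $\ell_i$ and $\ell_g$ be the parts of $\ell$ contributed by slot $i$ and by group $g$. Put $X=\sum_g\ell_g^2$. Every group lies in a single slot, so $\sum_i\ell_i^2\ge X$.

Since $1-s\le e^{-s-s^2/2}$ on $[0,1]$, a point of $\Omega$ is left uncovered with probability

$$\prod_i(1-\ell_i)\le e^{-\ell-X/2}.$$

Wherever $\alpha(\ell)>0$, we have $X\le\ell/10\le0.2$, and so $1-e^{-X/2}\ge X/2-X^2/8\ge0.475X$. Using $\alpha(\ell)\le e^{-\ell}$, we get

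$$F_t(C)\ge P(x)+0.475\sum_g\int\alpha(\ell)\ell_g^2.$$

If $z$ is the representative of $g$, then

$$\int_{R_z}\alpha(\ell)\ell_g\ge0.04\lambda,\qquad\int_{R_z}\alpha(\ell)\le\lambda.$$

The Cauchy–Schwarz inequality gives $\int\alpha(\ell)\ell_g^2\ge0.0016\lambda$. There are $10K$ groups, so the total gain is at least $0.0076\lambda K$. ∎

Next we bound $K$ from below. Define

$$\beta(\ell)=\max\{0,\ e^{-1}-0.41e^{-\ell}\},$$

$$\Psi(\ell)=\int_{0.1}^1\bigl(\alpha(\ell)\mathbf 1[r\le\ell]-\beta(\ell)\mathbf 1[r>\ell]\bigr)\,dr.$$

**Lemma 6.** $\displaystyle\int\Psi(\ell)\le0.65k\lambda+0.35\lambda K+k\xi$.

*Proof.* For $v\in V$ and $s\in[0,1]$, let

$$\varphi_v(s)=\max\left\{0,\ \int_0^s\alpha(\ell(v,h))\,dh-\int_s^1\beta(\ell(v,h))\,dh\right\}.$$

This function is nonnegative and nondecreasing. Write $\varphi(c,v)=\varphi_v(t(c,v))$. For every $c$,

$$\sum_v\varphi(c,v)\le\mu(c)\le\lambda.\tag{7}$$

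The maximum principle improves this bound on the nodes that do not represent $c$. We claim that

$$\sum_{v\text{ not representing }c}\varphi(c,v)\le0.65\lambda+\xi.\tag{8}$$

Let $B$ consist of the nodes in this sum with $\varphi(c,v)>0$. We may assume that $B$ is nonempty. Put $U=B\times(0,1]$. By (5), some $z\in B$ satisfies

$$|U\cap(R_c\setminus R_z)|\le|U\cap(R_z\setminus R_c)|+\xi.$$

Since $\alpha(\ell)\le e^{-1}\le\beta(\ell)+0.41e^{-\ell}$, it follows that

$$\begin{aligned}
\int_{U\cap R_c}\alpha(\ell)
&\le o(c,z)+e^{-1}|U\cap(R_z\setminus R_c)|+\xi\\
&\le o(c,z)+\int_{U\setminus R_c}\beta(\ell)+0.41\int_{R_z\setminus R_c}e^{-\ell}+\xi.
\end{aligned}$$

The last integral is at most $\mu(z)-o(c,z)\le\lambda-o(c,z)$. Moving the $\beta$ term to the left gives

$$\sum_{v\in B}\varphi(c,v)\le0.59\,o(c,z)+0.41\lambda+\xi.$$

The node $z$ does not represent $c$, so $o(c,z)<0.405\lambda$. This proves (8).

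Now let $y$ be the mass left after Step 2, and consider

$$T=\sum_v\sum_c\bigl(x_c-y_c\,\mathbf 1[v\text{ represents }c]\bigr)\,\varphi(c,v).$$

Apply (7) to the grouped mass $x-y$ and (8) to $y$. This gives

$$T\le\lambda K+(0.65\lambda+\xi)(k-K)\le0.65k\lambda+0.35\lambda K+k\xi.$$

For a lower bound on $T$, fix $v$. Arrange the mass of $x$ along $(0,k]$ in nonincreasing order of $t(c,v)$, and let $t_r$ be the value at position $r$. Then $h\le t_r$ exactly when $r\le\ell(v,h)$.

Step 2 has stopped, so less than $1/10$ of this mass is removed in the inner sum defining $T$. As $\varphi_v(t_r)$ is nonnegative and nonincreasing in $r$, that sum is at least

$$\int_{0.1}^1\varphi_v(t_r)\,dr\ge\int_0^1\Psi(\ell(v,h))\,dh.$$

The last step drops the maximum with $0$ and exchanges the integrals. Summing over $v$ gives $T\ge\int\Psi(\ell)$. ∎

**Theorem 7.** *If $t$ satisfies (5), then GroupKM returns centers $C$ with*

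$$F_t(C)\ge0.6334\,\mathrm{OPT}_t-2k\xi.$$

*In particular, given an oracle for $\tau$, it is a deterministic polynomial-time $0.633$-approximation on graphs with $\rho(G)\le1$.*

*Proof.* Lemmas 5 and 6 give

$$F_t(C)\ge P(x)+0.02\int\Psi(\ell)-0.013k\lambda-0.02k\xi.$$

Let $O$ be the union of the regions $R_c$ of $k$ optimal centers for $t$, so $|O|=\mathrm{OPT}_t$. By (6),

$$\int_Oe^{-\ell}\le k\lambda\le\int\ell e^{-\ell}+\xi.$$

Write $-0.013k\lambda=0.987k\lambda-k\lambda$, and use the left inequality on the first term and the right one on the second. We obtain

$$\begin{aligned}
F_t(C)\ge{}&\int_O\bigl(1-(\ell+0.013)e^{-\ell}+0.02\Psi(\ell)\bigr)\\
&+\int_{\Omega\setminus O}\bigl(1-(1+\ell)e^{-\ell}+0.02\Psi(\ell)\bigr)-2k\xi.
\end{aligned}$$

By Lemma 9 in Appendix A, the first integrand is at least $0.6334$ and the second is nonnegative. This proves the first statement. The second follows from Lemma 3 and $\mathrm{OPT}\ge k$. ∎

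### 3.3 $k$-Median Algorithms without Oracle

Since (5) tolerates an additive error, empirical connection frequencies can replace the oracle.

**Theorem 8.** *Given a graph with $\rho(G)\le1$ and $\delta\in(0,1)$, one can compute a $k$-clustering of value at least $0.633\,\mathrm{OPT}$ with probability at least $1-\delta$. The running time is polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Sample $\lceil2n^2\xi^{-2}\ln(n^2/\delta)\rceil$ independent realizations of $G$. Let $t(u,v)$ be the fraction in which $u$ and $v$ are connected. By Hoeffding's inequality and the union bound, with probability at least $1-\delta$,

$$|t(u,v)-\tau(u,v)|\le\frac{\xi}{2n}\quad\text{for all }u,v.$$

On this event, Lemma 3 implies (5). Moreover, replacing $\tau$ by $t$ changes the value of any clustering by at most $\xi/2$. By Theorem 7, the true value of the output of GroupKM is at least

$$0.6334\,\mathrm{OPT}-3k\xi\ge0.6331\,\mathrm{OPT}.\qquad∎$$

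## 4 Conclusion

Assume NP ⊄ BPP, and fix $d\ge3$ and a rational $p\in(0,1)$. On graphs of maximum degree at most $d$ with edge probability $p$, randomized polynomial-time algorithms can improve Han's ratio by a constant if and only if $p\le1/(d-1)$. Over all graphs of load at most $1$, the best ratio lies between $0.633$ and $1-\frac{\ln2}{3}$. Its exact value remains open, as does whether the greedy algorithm itself beats $1-1/e$ by a constant on this class.

## A Missing Lemmas

**Lemma 9.** *For every $\ell\ge0$, we have $\Psi(\ell)\ge0$ and*

$$(\ell+0.013)e^{-\ell}-0.02\Psi(\ell)\le0.3666.$$

*Proof.* Since $0.41>e^{-0.9}$,

$$\beta(\ell)\le e^{-1}\max\{0,1-e^{0.1-\ell}\}\le e^{-1}\max\{0,\ell-0.1\}.$$

Thus $\Psi(\ell)=0$ for $\ell\le0.1$. For $0.1\le\ell\le1$,

$$\Psi(\ell)=e^{-1}(\ell-0.1)-(1-\ell)\beta(\ell)\ge e^{-1}\ell(\ell-0.1).$$

For $\ell\ge1$, we have $\Psi(\ell)=0.9\alpha(\ell)$. This proves nonnegativity.

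For the upper bound, note that $(a\ell+b)e^{-\ell}\le ae^{b/a-1}$ whenever $a>0$. There are three ranges.

- **$0\le\ell\le1$.** The function $\ell(\ell-0.1)e^{\ell-1}$ is convex on $[0.1,1]$, and its tangent at $1$ is $2.8\ell-1.9$. This tangent is negative on $[0,0.1]$. Hence $\Psi(\ell)\ge(2.8\ell-1.9)e^{-\ell}$ on all of $[0,1]$, and the expression is at most
  $$(0.944\ell+0.051)e^{-\ell}\le0.944\,e^{0.051/0.944-1}<0.3666.$$
- **$1\le\ell\le2$.** The expression equals $(\ell-0.005)e^{-\ell}\le e^{-1.005}<0.3661$.
- **$\ell>2$.** The expression is at most $2.013e^{-2}<0.28$. ∎

## B Missing Proofs

### B.1 Proof of Theorem 2

Take a coverage instance and put $q=k/N$. Copy elements until $\theta=mq$ is at most $\min\{1/2,\epsilon/8\}$.

Create one node for each set. For each element, create two nodes joined by an edge of probability $1$. Join each set node to the first node of each of its elements, with probability $q$. The load is less than $1$ at a set node and at most $1/2+\theta$ at an element node. Thus $\rho(G)\le1$.

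Regard each pair of element nodes as a single node that counts twice. The edges at a set node have total probability $1$, and those at an element have total probability at most $\theta$. The paths of length at least $2$ from a set node therefore have total weight at most

$$2(\theta+\theta^2+\cdots)\le4\theta.$$

The same bound holds for the paths of length at least $1$ from an element.

Suppose that $C$ contains $ak$ set nodes, whose sets cover a fraction $f$ of the elements, and $(1-a)k$ element nodes. Then

$$F(C)\le k\bigl(a+2f+2(1-a)+8\theta\bigr).$$

In the yes case, $\mathrm{OPT}\ge3k$. An algorithm with ratio $1-\frac{\ln2}{3}+\epsilon$ then returns $C$ with $F(C)\ge(3-\ln2+3\epsilon)k$. Consequently,

$$2f\ge1+a-\ln2+2\epsilon\ge2(1-e^{-a})+2\epsilon,$$

where the last step uses the tangent to $e^{-a}$ at $a=\ln2$.

Now add $(1-a)k$ sets greedily. Since $k$ sets cover everything, each addition covers at least a $1/k$ fraction of the remaining elements. The final uncovered fraction is at most

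$$(e^{-a}-\epsilon)e^{-(1-a)}\le\frac1e-\frac{\epsilon}{e}.$$

We have found $k$ sets that cover a fraction $1-1/e+\epsilon/e$. This distinguishes the two cases of Feige's theorem with parameter $\epsilon/3$. ∎

### B.2 Proof of Lemma 4

We use Frank–Wolfe steps, starting with all the mass on one node. Let $\mathbf e_z$ be the unit vector at $z$. The derivative of $P$ in the direction $k\mathbf e_z-x$ is

$$\Delta(z)=k\mu(z)-\int\ell e^{-\ell}.$$

Along the segment from $x$ to $k\mathbf e_z$, the second derivative is at least $-nk^2$. If $\Delta(z)\ge\xi/2$, then replacing $x$ by $(1-s)x+sk\mathbf e_z$, with $s=\xi/(2nk^2)$, increases $P$ by at least $\xi^2/(8nk^2)$.

In each iteration, evaluate all $\Delta(z)$ to additive accuracy $\xi/8$. Take a step if some estimate is at least $5\xi/8$, and otherwise stop. Since $0\le P\le n$, there are polynomially many steps, and the coordinates of $x$ have polynomial bit length.

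At termination, $\Delta(z)\le3\xi/4$ for every $z$. Any rational $\lambda$ between $\max_z\mu(z)$ and $\max_z\mu(z)+\xi/(4k)$ satisfies (6). ∎

## References

[1] M. Ceccarello, C. Fantozzi, A. Pietracaprina, G. Pucci, and F. Vandin. Clustering uncertain graphs. *PVLDB* 11(4):472–484, 2017.

[2] Z. Chen and E. Mossel. Influence maximization in Ising models. arXiv:2309.05206, 2023.

[3] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.* 33(1):1–25, 2003.

[4] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *STOC*, 2011.

[5] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45(4):634–652, 1998.

[6] G. Grimmett. *Percolation*, second edition. Springer, 1999.

[7] K. Han. Approximation algorithms for probabilistic graphs. arXiv:1807.01191, 2018.

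[8] K. Han, F. Gui, X. Xiao, J. Tang, Y. He, Z. Cao, and H. Huang. Efficient and effective algorithms for clustering uncertain graphs. *PVLDB* 12(6):667–680, 2019.

[9] S. Khanna and B. Lucier. Influence maximization in undirected networks. In *SODA*, 2014.

[10] G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of greed: influence maximization in undirected networks re-visited. In *AAMAS*, 2020. arXiv:2002.11679.

[11] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[12] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.
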